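\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\vphi}{\varphi}
\newcommand{\La}{\Lambda}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Large Deviation Theorem for Quantum Lattice Sources\\ on Elongated Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove large deviation bounds for the spatial average of an arbitrary local observable in a quantum spin system of any dimension with periodic boundary conditions. The state may be any stationary product state, or the finite-volume Gibbs state of any translation-invariant finite-range interaction at any positive temperature. No commutativity or smallness is assumed. The upper bound holds along all sequences of tori with growing sides. The lower bound, with the same convex rate function, is proved along elongated tori. In two dimensions these are the $L\times M$ tori with $L\to\infty$ and $L=o(\ln M)$. Along elongated tori we also obtain a process-level Sanov theorem for the outcomes of sitewise measurements, and the exact Chernoff and Hoeffding exponents for two Gibbs states. The lower bound on cubic tori remains open in general.
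\end{abstract}

\section{Introduction}

This article concerns Sanov's theorem in its original meaning, as a statement about large deviations of empirical averages, for quantum sources on a lattice.

The classical theorem \cite{Sanov} can be read in two ways. It gives the best rate at which typical sets separate given sources from a reference source. It also gives the probability that empirical averages take atypical values, and in this form it extends to Gibbs fields in every dimension and at every temperature \cite{FO,Olla}. Classically both readings lead to the relative entropy.

Bjelakovi\'c, Deuschel, Kr\"uger, Seiler, Siegmund-Schultze and Szko\l a \cite{qsanov} proved a quantum version of the first reading. Their two examples show that the optimal projections must depend on the reference state, and that projections built from empirical data fall short of the relative entropy. This leaves the second reading as a problem of its own. The spectral projections of the spatial average of a local observable do not depend on any reference state. At what exponential rate does their probability decay, and is there such a rate at all?

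Neto\v cn\'y and Redig \cite{NR} answered this for one-site observables at high temperature. Lenci and Rey-Bellet \cite{LR} obtained upper bounds for general observables on chains, and near the mean at high temperature. Ogata \cite{Ogata} proved the full large deviation principle on chains (see also \cite{HMO}). Ogata and Rey-Bellet \cite{OR} gave a subadditivity proof which covers chains, conserved observables, and classical observables in asymptotically decoupled states. In two or more dimensions none of these results covers general observables and deviations of arbitrary size, even for a product state.

The obstacle is the boundary. A perturbation of $A$ can change $\ln\vphi(e^{A})$ by far more than its norm. On a chain this effect is controlled by Araki's estimates on the imaginary-time evolution \cite{Araki}, but those estimates fail in the plane \cite{Bouch}. The recent counterexamples to weak Gibbsianity by Pettinari \cite{Pettinari} and Wesle \cite{Wesle} show that boundary terms do have effects of volume order. So the usual proof, which cuts a large cube into small ones, is not available.

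We work on tori and never cut them into cubes. Our main lemma says that stretching one side of a torus from length $L$ to infinity lowers the logarithmic moment generating function per site by at most $C/L$, \emph{however large the cross-section is}. Stretching the sides one after another then produces a limit function. Its Legendre transform gives a large deviation upper bound on all tori with growing sides, and a matching lower bound on \emph{elongated} tori, where the logarithm of each side is large compared with the product of the preceding sides. This holds for every local observable, in product states and in finite-range Gibbs states at every positive temperature. The lower bound does not need differentiability of the limit, so it remains valid at phase transitions. Section 4 applies it to empirical fields and to hypothesis testing.

Two restrictions should be stated at the outset. Our Gibbs states are those of the finite system, not restrictions of infinite-volume KMS states. And we do not know whether the lower bound holds on cubic tori in general. The last section shows that, for a reflection positive class, the generating function converges on cubic tori of even side. It also shows that the upper bound can fail without periodic boundary conditions.

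\section{A quantum large deviation theorem on tori}

Let $\mathcal A=M_d(\mathbb C)$, and fix the lattice dimension $\nu$ and a range $R\ge1$. A \emph{local operator} is an element of $\bigotimes_{x\in\{0,\dots,R\}^\nu}\mathcal A$. A \emph{box} $\La$ is a product of $\nu$ factors with $L_1,\dots,L_\nu$ points. Each factor is either an interval (a \emph{free} side) or a cycle $\zz/L_i\zz$ with $L_i\ge 2R$ (a \emph{periodic} side). If all sides are periodic, $\La$ is a \emph{torus}. We write $N=\#\La$, and for a local operator $b$ we put
\[
b_\La:=\sum_x\tau_x(b).
\]
The sum runs over all translates of $\{0,\dots,R\}^\nu$ which fit into $\La$, wrapping around the periodic sides. Every translation-invariant finite-range Hamiltonian on a torus has this form.

A sequence of boxes is \emph{growing} if all sides tend to infinity. It is \emph{elongated} if
\begin{equation}\label{elong}
\frac{L_1\cdots L_{i-1}}{\ln L_i}\longrightarrow0\qquad\text{for } i=1,\dots,\nu .
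\end{equation}
For $i=1$ this means $L_1\to\infty$. Elongated sequences are growing.

A \emph{product source} is the family $\vphi_\La=\vphi^{\otimes\La}$, where $\vphi$ is any state on $\mathcal A$. The \emph{Gibbs source} of a self-adjoint local operator $h$ is the family $\vphi_\La$ with densities $e^{-h_\La}/\tr e^{-h_\La}$. The inverse temperature is absorbed into $h$. For a self-adjoint local operator $a$ we study the distribution
\[
\mu_\La(B):=\vphi_\La\big(1_B(a_\La/N)\big),\qquad B\subseteq\rr .
\]

For a Gibbs source, the pressure $P(h)=\lim N^{-1}\ln\tr e^{-h_\La}$ exists along growing boxes and does not depend on the boundary conditions \cite[Section 6.2]{BR}. A stationary state $\psi$ with mean entropy $s(\psi)$ has relative entropy $\psi(h)-s(\psi)+P(h)$ per site with respect to this source. We set
\begin{equation}\label{Itilde}
\tilde I(y):=\inf\{\psi(h)-s(\psi)+P(h):\ \psi\text{ stationary},\ \psi(a)=y\}.
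\end{equation}
The classical result which we want to extend is the following \cite{FO,Olla}.

\begin{theorem}[Classical case]
If $h$ and $a$ are diagonal in the product basis, then along growing cubes the measures $\mu_\La$ satisfy the large deviation principle with speed $N$ and rate function $\tilde I$.
\end{theorem}

Without commutativity $\tilde I$ is in general not the right function \cite{NR}. Our main result reads as follows.

\begin{theorem}[Quantum large deviation theorem]\label{main}
Let $\vphi_\La$ be a product source or a Gibbs source, and let $a$ be a self-adjoint local operator. For every $t\in\rr$ the limit
\[
F(t)=\lim\frac1N\ln\vphi_\La(e^{t a_\La})
\]
exists along every elongated sequence of tori and does not depend on the sequence. Let $I(y):=\sup_t\,(ty-F(t))$.
\begin{enumerate}
\item Along every growing sequence of tori, for closed $B$,
\[
\limsup\frac1N\ln\mu_\La(B)\le-\inf_B I .
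\]
\item Along every elongated sequence of boxes, with free or periodic sides, for open $B$,
\[
\liminf\frac1N\ln\mu_\La(B)\ge-\inf_B I .
\]
\end{enumerate}
In particular the full large deviation principle holds along elongated tori, and $I$ is the largest lower semicontinuous function for which the first assertion holds.
\end{theorem}

We shall prove a stronger statement, about the overlaps between the spectral projections of two non-commuting averages. Fix a matrix $g\in\mathcal A\setminus\{0\}$ and self-adjoint local operators $h,k,a_1,\dots,a_l$. We assume that either $l=1$ or all $a_j$ are diagonal in the product basis. Put
\[
H=h_\La,\qquad G=g^{\otimes\La},\qquad A_j=e^{ik_\La}(a_j)_\La e^{-ik_\La},\qquad A=(A_1,\dots,A_l).
\]
The $A_j$ commute with each other. The operator $k$ allows a time evolution before the measurement, and the reader may take $k=0$ on a first reading. Define a positive measure on $\rr\times\rr^l$ by
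\[
m_\La(B\times B'):=\big\|1_B(H/N)\,G\,1_{B'}(A/N)\big\|_2^2 ,
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. For $\theta=(s,t)\in\rr\times\rr^l$ let
\begin{equation}\label{Z}
Z_\La(\theta):=\int e^{N\theta\cdot z}\,dm_\La(z)=\tr\big(e^{sH}Ge^{t\cdot A}G^*\big),\qquad f_\La(\theta):=\frac1N\ln Z_\La(\theta).
\end{equation}
All $m_\La$ are supported in one ball $\{|z|\le r_0\}$. Hence the $f_\La$ are convex and $r_0$-Lipschitz, with $f_\La(0)=c_0:=\ln\tr g^*g$.

\begin{theorem}\label{joint}
Under these assumptions there is a finite convex function $f$ on $\rr^{1+l}$ such that, with $\sigma(z):=\inf_\theta\,(f(\theta)-\theta\cdot z)$, the following hold.
\begin{enumerate}
\item $f_\La(\theta)\to f(\theta)$ along every elongated sequence of tori. Moreover every torus satisfies
\begin{equation}\label{finite}
f_\La(\theta)\le f(\theta)+C(\theta)\sum_{i=1}^\nu\frac1{L_i}.
\end{equation}
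\item Along growing tori, $\limsup N^{-1}\ln m_\La(B)\le\sup_B\sigma$ for closed $B$.
\item Along elongated boxes, $\liminf N^{-1}\ln m_\La(B)\ge\sup_B\sigma$ for open $B$.
\end{enumerate}
\end{theorem}

From now on $C$ denotes constants which may depend on $d,\nu,R$, on the operators $g,h,k,a_j$ and on $\theta$, but never on the box. Once a direction has been fixed, we view a box as a row of \emph{slices} of $w$ sites each, separated by \emph{gaps}. Each term $\tau_x(b)$ occupies $R+1$ consecutive slices and crosses the $R$ gaps between them.

The proof of Theorem \ref{joint} rests on the next lemma. It uses a continuous-time form of Suzuki's quantum transfer matrix \cite{Suzuki}. For symmetric classical transfer matrices, periodic systems were compared with infinite strips by Calkin and Wilf \cite{CW}. Our transfer operator need not be symmetric, and its kernel need not be positive.

\begin{lemma}\label{stretch}
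Let the box $\La$ have a periodic side of length $L$, and let $\La(n)$ be the same box with this length changed to $n$. Then
\[
f_\La(\theta)\le\limsup_{n\to\infty}f_{\La(n)}(\theta)+\frac CL .
\]
\end{lemma}

\noindent\textbf{Proof:}
Let $w=N/L$, $Z_n=Z_{\La(n)}(\theta)$ and $q=\limsup n^{-1}\ln Z_n$. Then $|q|\le Cw$, and we have to show that $\ln Z_L\le Lq+Cw$. By (\ref{Z}), $Z_n$ is the trace of the word
\begin{equation}\label{word}
e^{b^{1}_{\La(n)}}\,G\,e^{b^{2}_{\La(n)}}\,e^{b^{3}_{\La(n)}}\,e^{b^{4}_{\La(n)}}\,G^*,\qquad (b^1,b^2,b^3,b^4)=(sh,\ ik,\ t\cdot a,\ -ik).
\end{equation}
Put $\kappa=\sum_e\|b^e\|$.

\smallskip
\noindent\textsl{1. The transfer operators.} Divide the cycle of slices into at least two \emph{cells}, each consisting of between $R$ and $2R-1$ consecutive slices. Call the gaps between cells \emph{seams}. A term either lies inside a cell or crosses exactly one seam. In each exponent at most $Rw$ terms cross a given seam.

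Expand the part of a crossing term to the left of the seam in an orthogonal basis of unitaries. The coefficients are normalized partial traces, so their norms are at most $\kappa$. The terms of the $e$-th exponent which cross a seam therefore add up to
\[
\sum_{\alpha\in J_e}u_\alpha\otimes v_\alpha,\qquad \|u_\alpha\|=1,\quad\|v_\alpha\|\le\kappa,\quad \#J_e\le d^{2(R+1)^\nu}Rw .
\]
Here $u_\alpha$ acts on the $R$ slices before the seam and $v_\alpha$ on the $R$ slices after it. By translation invariance we may use the same lists at every seam and for every $n$.

Let $X$ be the disjoint union of the four sets $(0,1)\times J_e$, with Lebesgue measure times counting measure. Its mass is $|X|\le Cw$. Let $\Omega$ be the set of finite subsets of $X$, with the measure $d\omega$ given by $dx_1\cdots dx_m/m!$ on the $m$-point subsets. Then
\begin{equation}\label{poisson}
\int_\Omega c^{\#\omega}\,d\omega=e^{c|X|}\qquad(c\ge0).
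\end{equation}
By \emph{interrupting} $e^B$ at times $x_1<\dots<x_m$ with operators $Y_1,\dots,Y_m$ we mean forming
\[
e^{x_1B}\,Y_1\,e^{(x_2-x_1)B}\,Y_2\cdots Y_m\,e^{(1-x_m)B}.
\]

For a cell of $j$ slices and $\omega,\omega'\in\Omega$ define a number $T_j(\omega,\omega')$ as follows. Form the word (\ref{word}) on the cell alone, keeping only the terms inside the cell. Interrupt its $e$-th exponential with $v_\alpha$ at time $x$ for each point $(x,\alpha)\in\omega$ with $\alpha\in J_e$, and likewise with $u_\alpha$ for each such point of $\omega'$. Then take the trace over the cell. This is well defined for almost all $(\omega,\omega')$, and
\[
|T_j(\omega,\omega')|\le\big(d\|g\|^2e^{\kappa}\big)^{jw}\,\kappa^{\#\omega}.
\]
By (\ref{poisson}), $T_j$ is the kernel of a Hilbert--Schmidt operator on $L^2(\Omega)$, with
\begin{equation}\label{HS}
\|T_j\|_2^2\le e^{Cw}\qquad(R\le j<2R).
\end{equation}

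Now expand the four exponentials of (\ref{word}) in Dyson series with respect to the terms which cross seams. The result is an absolutely convergent integral over one variable $\omega\in\Omega$ for each seam. Its integrand is a tensor product over the cells. Hence, for $m\ge2$ cells of lengths $j_1,\dots,j_m$, and with $\omega_{m+1}=\omega_1$,
\begin{equation}\label{trace}
Z_{j_1+\dots+j_m}=\int\prod_{c=1}^mT_{j_c}(\omega_c,\omega_{c+1})\,d\omega_1\cdots d\omega_m=\tr(T_{j_1}\cdots T_{j_m}).
\end{equation}

\smallskip
\noindent\textsl{2. The eigenvalues.} We use two standard facts \cite{Simon}, with eigenvalues counted by algebraic multiplicity. The trace of a trace class operator is the sum of its eigenvalues (Lidskii). The eigenvalues of a Hilbert--Schmidt operator $T$ satisfy $\sum|\lambda_i|^2\le\|T\|_2^2$ (Schur, Weyl).

Let $\lambda_i$ be the nonzero eigenvalues of $T:=T_R$. By (\ref{trace}), for small $|\zeta|$,
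\begin{equation}\label{poles}
\sum_{m\ge2}Z_{mR}\,\zeta^m=\sum_{m\ge2}\tr(T^m)\,\zeta^m=\sum_i\frac{(\lambda_i\zeta)^2}{1-\lambda_i\zeta}.
\end{equation}
The right side is meromorphic in the plane and has a pole at every $1/\lambda_i$. The left side converges for $|\zeta|<e^{-Rq}$. Therefore
\begin{equation}\label{radius}
|\lambda_i|\le e^{Rq}\qquad\text{for all } i.
\end{equation}
The residues in (\ref{poles}) also show that the traces of the powers of a Hilbert--Schmidt operator determine its nonzero eigenvalues with their multiplicities.

Write $L=(m-1)R+j$ with $m\ge2$ and $R\le j<2R$, and let $S=T^{m-1}T_j$. This operator is trace class. By (\ref{trace}) we have $\tr S=Z_L$, and $\tr S^{Rn}=Z_{LRn}=\tr T^{Ln}$ for all $n\ge1$. So $S^R$ and $T^L$ have the same nonzero eigenvalues, and the nonzero eigenvalues of $S$ have the moduli $|\lambda_i|^{L/R}$. With (\ref{radius}) and (\ref{HS}) we get
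\[
Z_L\le\sum_i|\lambda_i|^{L/R}\le e^{(L-2R)q}\sum_i|\lambda_i|^2\le e^{Lq+Cw}.\qquad\Box
\]

\section{Proof of the large deviation theorem}

We first recall Araki's estimate for chains \cite{Araki}. We need its dependence on the cross-section, so we include a proof. The counting by Bell numbers is known in this context, see \cite{AD}.

Fix a direction in a box, with slices of $w$ sites, and choose $K$ gaps, called \emph{cuts}. Let $b^\circ_\La$ be obtained from $b_\La$ by omitting all terms which cross a cut.

\begin{lemma}\label{cut}
Let $b^1,\dots,b^m$ be local operators with $\sum_e\|b^e\|\le\kappa$. Let $U=e^{b^1_\La}\cdots e^{b^m_\La}$, and let $U^\circ$ be the same product formed with the cut operators. Then
\[
\|U(U^\circ)^{-1}\|,\ \|U^\circ U^{-1}\|\ \le\ \exp\big(Ke^{4Rw\kappa}\big).
\]
\end{lemma}

\noindent\textbf{Proof:}
We make the cuts one at a time. It then suffices to treat one cut, allowing some terms to have been removed already.

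The terms which cross the cut are those starting in one of the $R$ slices before it. Assign a term to group $n=\lceil\Delta/R\rceil$, where $\Delta$ is the distance of its first slice from these $R$ slices, measured on the cycle if the side is periodic. Each group has at most $2Rw$ terms, and group $0$ is the one to be removed. Terms in groups $n$ and $n'$ have disjoint supports if $|n-n'|\ge2$.

Let $b^e_n$ be the part of the $e$-th exponent in group $n$. Put $\delta^e_0Y=b^e_0Y$, and $\delta^e_nY=[b^e_n,Y]$ for $n\ge1$. These maps have norm at most $4Rw\|b^e\|$, and
\[
U(U^\circ)^{-1}=\exp\Big(\sum_n\delta^1_n\Big)\cdots\exp\Big(\sum_n\delta^m_n\Big)\,\idn .
\]
Expand the exponentials. A product of $j$ of the maps, applied to $\idn$, vanishes unless the first group index is $0$ and each later one exceeds the maximum of the earlier ones by at most $1$. Such index sequences are counted by the Bell number $B_j$. By the multinomial formula,
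\[
\|U(U^\circ)^{-1}\|\le\sum_{j\ge0}B_j\frac{(4Rw\kappa)^j}{j!}=\exp\big(e^{4Rw\kappa}-1\big).
\]
For $U^\circ U^{-1}$ use $\delta^e_0Y=-Yb^e_0$ instead. $\Box$

\medskip
Let $H^\circ,A^\circ,m^\circ_\La,Z^\circ_\La,f^\circ_\La$ be defined with the cut versions of $h_\La$, $k_\La$ and $(a_j)_\La$. Lemma \ref{cut} applies to $U=e^{sH}$. It also applies to $U=e^{t\cdot A}$, which is a product of three exponentials. Since $Z_\La(\theta)=\|e^{sH/2}Ge^{t\cdot A/2}\|_2^2$, it follows that
\begin{equation}\label{cutZ}
|\ln Z_\La(\theta)-\ln Z^\circ_\La(\theta)|\le Ke^{Cw}.
\end{equation}
The cut system is a tensor product of boxes which are free in the chosen direction.

\medskip
\noindent\textbf{Proof of Theorem \ref{joint}:}

\noindent\textsl{1. Existence of the limit.} Fix $\theta$ and all sides of a box but one. Let $y_n$ be the value of $\ln Z(\theta)$ when the remaining side is free and has length $n$. By (\ref{cutZ}),
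\[
|y_{n+n'}-y_n-y_{n'}|\le e^{Cw}.
\]
Thus $y_n+e^{Cw}$ is subadditive and $y_n-e^{Cw}$ is superadditive. Hence $q=\lim y_n/n$ exists and $|y_n-nq|\le e^{Cw}$. One cut turns a cycle into an interval. So if the remaining side of $\La$ has length $L$ and is either free or periodic, then
\begin{equation}\label{chain}
\Big|f_\La(\theta)-\frac qw\Big|\le\frac{2e^{Cw}}L .
\end{equation}
Together with Lemma \ref{stretch} this gives the following rule. If $\La'$ arises from $\La$ by replacing a periodic side of length $\ell$ with a side of length $L$ of either kind, then
\begin{equation}\label{replace}
f_{\La'}(\theta)\ge f_\La(\theta)-\frac C\ell-\frac{2e^{Cw}}L .
\end{equation}

Now fix a torus $\La_0$ with sides $\ell_1,\dots,\ell_\nu$, and let $\La$ run through an elongated sequence of boxes. Pass from $\La_0$ to $\La$ by replacing the sides in the order $1,\dots,\nu$. At step $i$ the cross-section is
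\[
w=L_1\cdots L_{i-1}\,\ell_{i+1}\cdots\ell_\nu=o(\ln L_i)
\]
by (\ref{elong}), so the last term in (\ref{replace}) tends to zero. Hence
\begin{equation}\label{compare}
\liminf f_\La(\theta)\ge f_{\La_0}(\theta)-C\sum_i\frac1{\ell_i}.
\end{equation}
Define
\[
f(\theta):=\lim_{r\to\infty}\ \sup\{f_{\La_0}(\theta):\ \La_0\text{ a torus with all sides}\ge r\}.
\]
This function is convex and $r_0$-Lipschitz. From (\ref{compare}) we obtain
\begin{equation}\label{liminf}
\liminf f_\La(\theta)\ge f(\theta)\qquad\text{along elongated boxes.}
\end{equation}
Along growing tori, $\limsup f_\La(\theta)\le f(\theta)$ by definition. So $f_\La\to f$ along elongated tori. Inserting this limit into (\ref{compare}) gives (\ref{finite}).

\smallskip
\noindent\textsl{2. Proof of the upper bound.} For a ball $B$ with centre $z$ and radius $\varepsilon$, and for any $\theta$,
\[
\frac1N\ln m_\La(B)\le f_\La(\theta)-\theta\cdot z+\varepsilon|\theta| .
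\]
Along growing tori we may replace $f_\La$ by $f$ in the upper limit. The measures have a common compact support, so the second assertion follows by choosing $\theta$ and $\varepsilon$ for each $z$ and taking a finite cover.

\smallskip
\noindent\textsl{3. The lower bound for a cut system.} Fix an elongated sequence of boxes, a point $z$ with $\sigma(z)>-\infty$, and $\delta>0$. Cut the last side into $K=\lfloor\sqrt{L_\nu}\rfloor$ pieces whose lengths differ by at most one. Since $w=o(\ln L_\nu)$,
\begin{equation}\label{cheap}
Ke^{Cw}=o(N)\qquad\text{for every constant } C.
\end{equation}
By (\ref{cutZ}) and (\ref{liminf}) we have $f^\circ_\La\ge f-o(1)$ pointwise. The common Lipschitz bound makes this uniform on compact sets.

For $\eta>0$ let $\theta_\La$ minimize $f^\circ_\La(\theta)-\theta\cdot z+\frac\eta2|\theta|^2$. Then
\[
z_\La:=\nabla f^\circ_\La(\theta_\La)=z-\eta\theta_\La .
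\]
In particular $|\theta_\La|\le(r_0+|z|)/\eta$ stays bounded, and so
\begin{equation}\label{tilt}
f^\circ_\La(\theta_\La)-\theta_\La\cdot z_\La\ \ge\ f^\circ_\La(\theta_\La)-\theta_\La\cdot z\ \ge\ \sigma(z)-o(1).
\end{equation}
Comparing the minimum with the value $c_0$ at $\theta=0$ gives
\[
|z_\La-z|^2=\eta^2|\theta_\La|^2\le2\eta\,\big(c_0-\sigma(z)+o(1)\big).
\]
We fix $\eta$ so small that eventually $|z_\La-z|<\delta/4$.

Consider the probability measure $e^{N\theta_\La\cdot\zeta}\,m^\circ_\La(d\zeta)/Z^\circ_\La(\theta_\La)$. Its mean is $z_\La$. Since $Z^\circ_\La$ factorizes over the pieces, it is the law of $\sum_{c=1}^K(N_c/N)\zeta_c$, where $N_c\le2N/K$ are the volumes of the pieces and the $\zeta_c$ are independent with $|\zeta_c|\le r_0$. By Chebyshev's inequality it gives mass at least $1/2$ to the ball of radius $2r_0/\sqrt K$ around $z_\La$. Undoing the tilt and using (\ref{tilt}), we find
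\begin{equation}\label{lowercut}
m^\circ_\La\big(\{|\zeta-z|<\delta/2\}\big)\ge e^{N(\sigma(z)-o(1))}.
\end{equation}

\smallskip
\noindent\textsl{4. Removing the cuts.} We compare spectral projections in the manner of Ogata and Rey-Bellet \cite{OR}. Write $z=(z_0,\dots,z_l)$ and set
\[
p=1\{|H/N-z_0|<\delta\},\qquad q_j=1\{|A_j/N-z_j|<\delta\},\qquad \hat q=q_1\cdots q_l .
\]
Define $p^\circ,q_j^\circ,\hat q^\circ$ in the same way for the cut system, with $\delta/2$ in place of $\delta$. For $\gamma,\Delta>0$ and real $x$,
\[
\big\|1\{H^\circ\le x\}\,1\{H\ge x+\Delta\}\big\|\le e^{-\gamma\Delta}\,\big\|e^{-\gamma H^\circ}e^{\gamma H}\big\|,
\]
and the same holds for $-H$ and $-H^\circ$. By Lemma \ref{cut} and (\ref{cheap}), for every fixed $\gamma$,
\[
\|p^\circ(\idn-p)\|\le e^{-\gamma\delta N/2+o(N)}.
\]
The same argument for the $A_j$ gives
\[
\|(\idn-\hat q)\hat q^\circ\|\le\sum_j\|(\idn-q_j)q_j^\circ\|\le e^{-\gamma\delta N/2+o(N)}.
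\]
Insert $G=pG\hat q+(\idn-p)G+pG(\idn-\hat q)$ between $p^\circ$ and $\hat q^\circ$. As $\|G\|_2=e^{c_0N/2}$, this yields
\[
\|p^\circ G\hat q^\circ\|_2\le\|pG\hat q\|_2+e^{(c_0-\gamma\delta)N/2+o(N)}.
\]
By (\ref{lowercut}) the left side is at least $e^{N(\sigma(z)-o(1))/2}$. For $\gamma$ large the last term is negligible in comparison. Finally, $\|pG\hat q\|_2^2$ is the $m_\La$-measure of the open cube of side $2\delta$ centred at $z$. Since $z$ and $\delta$ were arbitrary, the third assertion follows. $\Box$

\medskip
\noindent\textbf{Proof of the main Theorem \ref{main}:}
Take $k=0$, $l=1$ and $a_1=a$. For a product source let $h=0$ and let $g$ be the square root of the density of $\vphi$. Then $m_\La=\delta_0\otimes\mu_\La$, and Theorem \ref{joint} is the assertion.

For a Gibbs source let $g=\idn$. Then $\mu_\La$ is the second marginal of
\begin{equation}\label{twotime}
e^{-Nx}\,m_\La(dx,dy)/Z_\La(-1,0).
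\end{equation}
Here $f_\La(-1,0)\to P(h)$ along all growing boxes. So $F(t)=f(-1,t)-P(h)$, and the two bounds of Theorem \ref{joint} give the two bounds for $\mu_\La$ with the function
\[
y\mapsto\inf_x\big(x+P(h)-\sigma(x,y)\big).
\]
This function is convex and lower semicontinuous, because $\sigma$ is concave, upper semicontinuous and equal to $-\infty$ outside a compact set. Its Legendre transform is $F$. Hence it equals $I$. $\Box$

\medskip
The same deduction applies for general $k$ and $l$. Thus Theorem \ref{main} also holds for finite families of diagonal observables, and after a finite-range evolution for any fixed time. The measure (\ref{twotime}) is then the joint law of an energy measurement before the evolution and a measurement of $a_\La$ after it. So this joint law also obeys a large deviation principle along elongated tori.

\section{Three consequences}

We begin with a theorem of Sanov type in the original sense. Measure every site of a torus in a fixed basis and extend the outcome periodically to $\xi\in\{1,\dots,d\}^{\zz^\nu}$. The \emph{empirical field} $N^{-1}\sum_{x\in\La}\delta_{\tau_x\xi}$ is a random stationary probability measure.

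\begin{corollary}
For every Gibbs source, along elongated tori, the empirical field satisfies the large deviation principle in the weak topology, with the convex rate function
\[
\mathcal I(Q)=\sup_a\Big(\int a\,dQ-\lim\frac1N\ln\vphi_\La(e^{a_\La})\Big).
\]
The supremum runs over the real functions of finitely many sites, regarded as diagonal operators.
\end{corollary}

\noindent\textbf{Proof:}
The integrals of $a_1,\dots,a_l$ against the empirical field are the measured values of $(a_j)_\La/N$. Condition (\ref{elong}) does not involve $R$. So along a given elongated sequence every such finite family satisfies the large deviation principle, and its rate function is the Legendre transform of its limiting generating function. The Dawson--G\"artner theorem \cite[Section 4.6]{DZ} gives the assertion. $\Box$

\medskip
Next we return to hypothesis testing. For correlated states on chains, see \cite{HMO}.

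\begin{corollary}
Let $\psi_\La$ and $\vphi_\La$ be any two Gibbs sources, with densities $D_\La$ and $D'_\La$. Along elongated tori the limit
\[
\chi(\alpha)=\lim\frac1N\ln\tr D_\La^{\alpha}(D'_\La)^{1-\alpha}
\]
exists for all real $\alpha$. With $p$ ranging over projections, along the same tori,
\[
\lim\frac1N\ln\min_p\big(\psi_\La(\idn-p)+\vphi_\La(p)\big)=\min_{0\le\alpha\le1}\chi(\alpha),
\]
and for every $r>0$
\[
\lim\frac1N\ln\min\big\{\psi_\La(\idn-p):\ \vphi_\La(p)\le e^{-Nr}\big\}=\inf_{0<\alpha\le1}\frac{(1-\alpha)r+\chi(\alpha)}{\alpha}.
\]
\end{corollary}

\noindent\textbf{Proof:}
Let $h$ and $a$ be the two local Hamiltonians, and apply Theorem \ref{joint} with $g=\idn$, $k=0$. Then
\[
\chi(\alpha)=f(-\alpha,\alpha-1)-\alpha P(h)-(1-\alpha)P(a).
\]
Let $X=\sum x_i|e_i\rangle\langle e_i|$ and $Y=\sum y_j|e'_j\rangle\langle e'_j|$ be positive matrices and $0\le\alpha\le1$. The inequalities of Nussbaum and Szko\l a \cite{NS} and of Audenaert et al.\ \cite{Aud} state that
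\[
\frac12\sum_{i,j}\min(x_i,y_j)\,|\langle e_i,e'_j\rangle|^2\le\min_p\big(\tr X(\idn-p)+\tr Yp\big)\le\tr X^\alpha Y^{1-\alpha}.
\]
Take $X=D_\La$ and $Y=e^{Nc}D'_\La$ with $c\in\rr$, and call the middle term $E_\La(c)$. The left side is an integral against $m_\La$. By the lower bound in Theorem \ref{joint}, its exponential rate is at least
\[
\sup_{x,y}\ \min_{0\le\alpha\le1}\Big(\sigma(x,y)-\alpha\big(x+P(h)\big)+(1-\alpha)\big(c-y-P(a)\big)\Big).
\]
Since $\sigma$ is concave, the minimax theorem turns this into $\min_\alpha(\chi(\alpha)+(1-\alpha)c)$. That is also the best rate of the right side. Hence
\[
\lim\frac1N\ln E_\La(c)=c-\gamma(c),\qquad\gamma(c):=\max_{0\le\alpha\le1}\big(\alpha c-\chi(\alpha)\big).
\]
The case $c=0$ is the first formula.

The function $\gamma$ is convex and unbounded. It vanishes for large negative $c$, because $\chi$ is Lipschitz and $\chi(0)=0$. So it increases strictly where it is positive, and $\gamma(c)=r$ has the unique solution
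\[
c_r=\inf_{0<\alpha\le1}\frac{r+\chi(\alpha)}\alpha .
\]
If $c>c_r$, the projection attaining $E_\La(c)$ eventually satisfies $\vphi_\La(p)\le e^{-Nr}$, and it has $\psi_\La(\idn-p)\le E_\La(c)$. If $c<c_r$, then eventually every $p$ with $\vphi_\La(p)\le e^{-Nr}$ has
\[
\psi_\La(\idn-p)\ge E_\La(c)-e^{N(c-r)}\ge\tfrac12E_\La(c).
\]
Letting $c\to c_r$ shows that the limit in the second formula is $c_r-r$, as claimed. $\Box$

\medskip
Finally we compare $I$ with the relative entropy. Empirical averages may separate more slowly than the relative entropy, as in the first example of \cite{qsanov}. For a Gibbs source, however, they separate exponentially whenever the relative entropy is positive.

\begin{corollary}
For a Gibbs source, $I\le\tilde I$, and the two functions have the same zeros. Thus $I(y)=0$ if and only if $y=\psi(a)$ for a stationary equilibrium state $\psi$ of $h$.
\end{corollary}

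\noindent\textbf{Proof:}
By the variational principle \cite[Section 6.2]{BR}, $\tilde I$ is the Legendre transform of $\tilde F(t)=P(h-ta)-P(h)$. The Golden--Thompson inequality gives $F\ge\tilde F$, hence $I\le\tilde I$. The zero sets are the subdifferentials of $F$ and $\tilde F$ at $0$. By the symmetry $a\mapsto-a$ it remains to show that $F'(0+)\le\tilde F'(0+)$.

Write $A=a_\La$, $H=h_\La$, let $D$ be the density of $\vphi_\La$, and let $F_\La,\tilde F_\La$ be the finite-volume versions of $F,\tilde F$. The $j$-fold commutator of $H$ with $\tau_x(a)$ has norm at most $C^jj!\,\|a\|$. So there is $u\in(0,\frac12)$, independent of $\La$, with $\|D^{-u}AD^{u}\|\le2N\|a\|$. Let
\[
D_t=e^{tA/2}De^{tA/2}/\vphi_\La(e^{tA}),\qquad\alpha=\frac1{1-2u}.
\]
The relative entropy is at most the sandwiched R\'enyi divergence of order $\alpha>1$ \cite{ML}. Since $\|D^{1/2-u}\|_{2\alpha}=1$, this gives for $t>0$
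\[
S(D_t,D)\le\frac1u\ln\frac{\|D^{-u}e^{tA/2}D^{1/2}\|_{2\alpha}}{\vphi_\La(e^{tA})^{1/2}}\le\frac1u\ln\frac{\|D^{-u}e^{tA/2}D^{u}\|}{\vphi_\La(e^{tA})^{1/2}}\le\frac{3\|a\|}{2u}\,tN .
\]
We have $\tr D_tA=NF_\La'(t)$. The finite-volume variational principle says that $S(D_t,D)\ge t'\tr D_tA-N\tilde F_\La(t')$ for every $t'>0$. Therefore
\[
\frac{F_\La(t)}t\le F_\La'(t)\le\frac1{t'}\Big(\tilde F_\La(t')+\frac{3\|a\|}{2u}\,t\Big).
\]
Pass to the limit along elongated tori, then let $t\to0$, and then $t'\to0$. $\Box$

\section{Two examples}

1. For the following reflection positive interactions (cf.\ \cite{DLS}) the generating function converges without elongation. Let $h_\La$ be the sum of a real symmetric one-site term at each site and of a term $-\sum_\alpha v_{i\alpha}\otimes v_{i\alpha}$ on each nearest-neighbour bond in direction $i$. Each $v_{i\alpha}$ is a real matrix, either symmetric or antisymmetric. Let $a$ be a real symmetric one-site observable. This covers the transverse-field Ising model, the XY model and, after a rotation of one sublattice, the Heisenberg antiferromagnet with its staggered magnetization.

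Take $g=\idn$, $k=0$ and $\theta=(-1,t)$. In the proof of Lemma \ref{stretch} use single slices as cells, and expand only in the bonds between slices. Both seams of a cell then insert the same real matrices. So the kernel of $T$ is real and symmetric, and its eigenvalues are real. From $Z_n=\sum_i\lambda_i^n$ we get $\max_i|\lambda_i|\ge e^q$, and hence $Z_L\ge e^{Lq}$ for even $L$. By (\ref{chain}), replacing an even side with a periodic side of length $L'$ raises $f_\La$ by at most $2e^{Cw}/L'$. Passing in this way to an elongated sequence, and using (\ref{finite}), we obtain
\[
0\le f_\La(-1,t)-f(-1,t)\le C\sum_i\frac1{L_i}
\]
for every torus with even sides. Thus $N^{-1}\ln\vphi_\La(e^{ta_\La})\to F(t)$ along cubic tori of even side, at every positive temperature. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, the lower bound holds on these cubes at all exposed points of $I$.

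\medskip
\noindent
2. The upper bound of Theorem \ref{main} can fail for free boundary conditions, even on elongated boxes. The mechanism is the growth of lattice trees found by Bouch \cite{Bouch}; for related boundary effects see \cite{Pettinari,Wesle}.

Let $\nu=2$, and let each site carry two qubits, with flip operators $X,X'$ and occupation projections $n,n'$. Let $\vphi$ be the pure state with both qubits empty. For $J>0$ and $y=(1,1)$ put
\[
a=Jn_y+X_y\big(n_{y-e_1}+n_{y-e_2}+n'_{y-e_1}\big)+X'_{y-e_1}-X'_y .
\]
On a torus the $X'$ terms cancel, and $a_\La$ annihilates the empty configuration $|0\rangle$. Hence $F=0$, and $I=\infty$ away from $0$.

Now take the free box $\{0,\dots,L\}\times\{0,\dots,M\}$, where $L=2^j$ and $L$ divides $M$. The $X'$ terms survive in the first and last columns. Their sign in the last column is removed by a diagonal unitary which fixes $|0\rangle$. After this all matrix elements of $a_\La$ are nonnegative.

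A square of side $2^j$ has a spanning tree, rooted at its lower left corner, in which the parent of every other site is its left or lower neighbour. Build it recursively by joining four trees of half the side. Let $s_y$ be the size of the subtree at $y$, and let $S_j=\sum_y\ln s_y$. Joining four trees of side $2^j$ changes $s_y$ only at the ancestors of three roots, that is, at no more than $12\cdot2^j$ sites. So
\[
S_{j+1}\le4S_j+12\cdot2^j\ln4^{j+1},
\]
and $S_j/4^j$ is bounded.

Tile $\{1,\dots,L\}\times\{1,\dots,M\}$ with such squares. Give each root, as its parent, the second qubit of its left neighbour in column $0$. Expand $e^{a_\La/2}|0\rangle$ in a Dyson series in the flips, over the time interval $[0,\frac12]$. Keep only the histories in which each vertex of this forest flips once, after its parent and before time $\frac14$, and nothing else flips. Their flip times fill a volume $\prod_y(4s_y)^{-1}\ge c^{LM}$, with an absolute constant $c>0$. Each flip has matrix element at least $1$, and the diagonal term contributes at least $e^{JLM/4}$. All these histories end in the same configuration. Therefore
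\[
\vphi_\La(e^{a_\La})=\big\|e^{a_\La/2}|0\rangle\big\|^2\ge\big(c^2e^{J/2}\big)^{LM}.
\]
For large $J$ this grows exponentially in the volume, however large $M$ is compared with $L$. The upper bound with rate function $I$ would make it $e^{o(N)}$.

\end{document}
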